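# Multi-Robot Path Planning on Square Grids with Slow Turns: Tight Makespan Bounds at Every Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Makespan guarantees for multi-robot path planning (MRPP) on dense grids assume that robots change direction instantly. We ask how slowly the robots may turn before such guarantees become impossible. Consider $n$ robots on an obstacle-free $m\times m$ grid, $m\ge3$, each of which must stand still for $\tau$ steps to change direction. We show that the worst-case minimum makespan is $\Theta(m+\tau\lambda)$, where $\lambda=\log m/\log(2m^2/n)$. This holds for every $\tau$ and every $n$, including the fully occupied grid, and the bound is attained in polynomial time.

Below the threshold $\tau\approx m/\lambda$, turning does not even change the leading constant for random instances. Specifically, let $m$ be even, $n\to\infty$, and $\tau=o(m/\lambda)$. Our randomized polynomial-time algorithm RTW (Rubik Table with Weaves) then solves uniformly random instances with makespan $2m+o(m)$, which is $1+o(1)$ optimal, with high probability. It solves every instance with makespan $3m+o(m)$. The best published bounds we know assume $\tau=0$. They are $3m+o(m)$ for random instances up to half density and $12m$ at full density.

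## I. Introduction

We study multi-robot path planning (MRPP, also called multi-agent path finding) for robots that need time to turn. Labeled robots on a grid must reach their goals without collisions, and the objective is the *makespan*, the time at which the last robot arrives. Guo and Yu [1] used Rubik Tables [3] to compute asymptotically $1.5$-optimal plans for dense random instances in polynomial time. Turning is free in their model. They remark that turns can greatly lengthen the execution of a plan, and that their highway plans have the advantage of being mostly straight.

This suggests a question about the problem itself: *how slowly may robots turn before the minimum makespan changes?*

Suppose a turn takes $\tau$ steps. Pausing after every step of an ordinary plan gives makespan $O((\tau+1)m)$ on an $m\times m$ grid. On a full grid, this may appear unavoidable. Robots can move only along cycles, and a robot that stops to turn at a corner halts its whole cycle. On the other hand, a lone robot needs just one turn, which suggests $O(m+\tau)$. Neither estimate is the right one in general. With logarithms in base two, write

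$$\rho=\frac{n}{m^2},\qquad \lambda=\frac{\log m}{\log(2/\rho)}.$$

Then $\frac13\le\lambda\le\log m$, and $\lambda=\Theta(\log m)$ at constant density. For obstacle-free $m\times m$ grids with $m\ge3$, we prove the following, with all plans computed in polynomial time.

- For all $1\le n\le m^2$ and $\tau\ge0$, the worst-case minimum makespan is $\Theta(m+\tau\lambda)$. As $n\to\infty$, random instances have this order with high probability (Theorem 11).
- For even $m$, $n\to\infty$, and $\tau=o(m/\lambda)$, a randomized algorithm solves random instances with makespan $2m+o(m)$, with high probability. This is $1+o(1)$ optimal, even against plans that turn for free. For $\tau=\omega(m/\lambda)$, the minimum makespan is instead $\omega(m)$ with high probability (Theorem 17).
- For even $m$ and $\tau=o(m/\lambda)$, every instance is solved with makespan $3m+o(m)$ (Theorem 17).

For example, on a completely full grid of even side, robots that spend $m^{0.99}$ steps on each turn finish a random instance asymptotically as fast as robots that turn instantly.

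The main primitive is the *weave*, a motion of a full grid in which the cycles change at every step while each robot keeps its direction. A weave followed by its reversal exchanges many chosen pairs of distant robots at full speed, with a constant number of pauses.

**Related work.** For $\tau=0$, constant-factor makespan approximations on grids are due to Yu [4] and Demaine et al. [5]. The best explicit constants we know are in [2], the journal version of [1]. On square grids, that paper obtains $12m$ at full density. Up to half density, it obtains $7m+o(m)$ for arbitrary instances and $3m+o(m)$ for random ones. It also treats general rectangles, higher dimensions, and regular obstacles, which we do not. Turns and differential-drive constraints have been built into search-based and rule-based planners [10]–[13]. We know of no earlier tight bound on how makespan depends on the turning time.

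The row-column-row decomposition is classical in permutation routing [6]. Packet routing on meshes reaches $2m-2$ steps [14], but allows several packets per vertex and has no turning cost. Sending half of the traffic row-first and half column-first, as we do, is a familiar device in that area.

The closest precedent for our logarithmic bounds concerns reconfigurable atom arrays. Xu et al. [8] sort a chain with logarithmically many order-preserving moves. Constantinides et al. [7] prove a logarithmic lower bound by counting and match it by hypercube routing. We use these three ideas. In their models, optical tweezers carry atoms past one another, whereas we must produce long moves within a grid that may have no vacancy. Finally, alternating rotations of $2\times2$ squares are known to produce straight motion in the "TM gas" of Toffoli and Margolus [9]. The weave adapts that rule to a region with walls.

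**Organization.** Sec. II gives the model and the classical tools. Sec. III introduces the weave and treats full grids. Sec. IV proves matching bounds at every density. Sec. V determines the leading constant for random instances, and Sec. VI discusses what remains open.

## II. Preliminaries

### A. Multi-Robot Path Planning with Turning Time

The $m\times m$ grid has vertices $(x,y)\in\{0,\dots,m-1\}^2$, with $x$ increasing to the east and $y$ to the north. A *configuration* places $n$ labeled robots on distinct vertices. In each step of a *plan*, every robot waits or moves to an adjacent vertex. Two robots may not share a vertex or cross an edge in opposite directions. As in [1], robots may follow one another, including around a fully occupied cycle.

**Problem 1 (MRPP with Turning Time).** Given start and goal configurations and an integer $\tau\ge0$, find a plan of minimum makespan in which each robot waits at least $\tau$ steps between any two consecutive moves with different directions.

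Our lower bounds charge only for right-angle turns, while our upper bounds also pay for reversals. Prescribing initial and final headings would add at most $2\tau$ steps. In a *random instance*, the two configurations are independent and uniform. "With high probability" means with probability tending to one.

Put $\theta=\tau+1$. The *time* of a plan is its makespan plus a final pause of $\tau$ steps. With this convention:

- plans can be concatenated, and their times add;
- plans in disjoint regions can run in parallel;
- a plan can be reversed without changing its time.

A *round* is a plan in which no robot changes direction. A round of $\ell$ steps has time $\ell+\tau$, and any single step is a round.

On a full grid, a plan realizes a permutation of the vertices. When we say that a plan exchanges or permutes certain robots, all other robots end where they began. Vacancies may be filled with virtual robots, which are deleted from the final plan.

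Every construction below is explicit and runs in time polynomial in $m$ and $\log\theta$, with pauses stored as numbers. All implied constants are absolute.

### B. Rubik Tables and Local Swaps

A *row shuffle* of a table is a permutation that maps every row to itself. A *column shuffle* is defined likewise.

**Theorem 1 (Rubik Table Theorem [3], [6]).** *Every permutation of a rectangular table factors, in polynomial time, into a row shuffle, a column shuffle, and a row shuffle. The same holds with rows and columns interchanged.*

Applying this recursively to tables with two rows gives the *Beneš network* [17]. It writes any permutation of $\{0,1\}^d$ as a product of layers. Each layer exchanges some pairs that differ in one fixed bit, and each bit is used in at most two layers.

We also use *odd-even transposition sort* [15]. It realizes any permutation of $r$ positions in $r$ layers. The layers alternate between exchanging some pairs $(u,u+1)$ with $u$ even and some with $u$ odd, and either parity may come first.

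**Lemma 2 (Local Swaps).** *On a full grid with both sides at least $3$, any disjoint pairs of adjacent robots can be exchanged in time $O(\theta)$. The same bound holds for arbitrary permutations within disjoint $2\times2$ squares.*

*Proof.* Any permutation of a full $2\times3$ rectangle takes $O(1)$ steps [4], [5]. Place each pair in such a rectangle. Each rectangle meets $O(1)$ others, so they split into $O(1)$ families of disjoint rectangles. Process the families in turn, treating each step as a round. For the second claim, a permutation of a $2\times2$ square is a product of $O(1)$ adjacent exchanges. ∎

## III. Solving MRPP with Turning up to Maximum Density

### A. The Weave Primitive

Consider a full square of even side $s=2M$. Partition it into *cells*

$$\{2i,2i+1\}\times\{2j,2j+1\},\qquad 0\le i,j<M.$$

The four *slots* of cell $(i,j)$ are

$$\mathsf E=(2i,2j),\quad \mathsf N=(2i+1,2j),\quad \mathsf W=(2i+1,2j+1),\quad \mathsf S=(2i,2j+1).$$

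For $h<M$, the *weave of length $h$* has steps $t=1,\dots,h$. In step $t$, tile the square

$$Q_t=\{t-1,\dots,s-t\}^2$$

by $2\times2$ squares. Rotate every tile by one position, counterclockwise if $t$ is odd and clockwise if $t$ is even. Robots outside $Q_t$ wait.

**Lemma 3 (Straightness of the Weave).** *The weave is a round. Each robot moves only in the direction that names its initial slot.*

*Proof.* Each step rotates disjoint cycles of length four, so it is collision-free. The lower left corners of the tiles have two even coordinates when $t$ is odd, and two odd coordinates when $t$ is even. A robot at $(x,y)\in Q_t$ therefore moves as follows.

| $(x,y)\bmod 2$ | $(0,0)$ | $(1,0)$ | $(1,1)$ | $(0,1)$ |
|---|---|---|---|---|
| $t$ odd | east | north | west | south |
| $t$ even | south | east | north | west |

Each of these eight moves leads to the parity class that is assigned the same direction in the next step. Since $Q_{t+1}\subset Q_t$, a robot that waits once never moves again. ∎

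Near the walls, the weave scrambles the robots. Running it backward will undo this scrambling.

A *horizontal $h$-link* is a pair of cells $(i,j),(i+h,j)$ with

$$\lfloor h/2\rfloor\le j<M-\lfloor h/2\rfloor.$$

A *vertical $h$-link* is a pair $(i,j),(i,j+h)$ with the same restriction on $i$. Thus a link may end at a wall, but it may not run close alongside one.

**Lemma 4 (Long Swaps at Full Speed).** *Let $h$ be $1$ or even, and take any set of horizontal and vertical $h$-links. For each link, choose one robot in each of its two cells, with all chosen robots distinct. All the chosen pairs can be exchanged in time $2h+O(\theta)$.*

*Proof.* For $h=1$, treat the horizontal links first. Permute within cells so that the robots of each pair are adjacent, exchange them, and undo the permutations within cells. Repeat for the vertical links. Lemma 2 bounds the time.

Let $h$ be even. We may assume $h<M$, since otherwise there are no links. A cell belongs to at most one link in each of the four directions. By a permutation within cells, undone at the end, we may assume that each chosen robot occupies the slot named for the direction of its partner.

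Run the weave of length $h$, and consider a horizontal link $(i,j),(i+h,j)$. We claim that just before step $t\le h$, its robots are at

$$(2i+t-1,\;2j)\quad\text{and}\quad(2i+2h+2-t,\;2j+1).$$

Both second coordinates lie in $[h,s-h-1]$. Since $i+h\le M-1$, the first coordinates satisfy

$$t-1\le 2i+t-1<2i+2h+2-t\le s-t.$$

So both robots lie in $Q_t$ and advance, and the claim follows by induction. They finish in the same cell, $(i+h/2,j)$. The same calculation shows that the robots of a vertical link meet.

Exchange each chosen pair in its meeting cell, using Lemma 2, and run the weave backward. Each chosen robot retraces its partner's path, and every other robot retraces its own. The two weaves take time $2(h+\tau)$, and the remaining work takes $O(\theta)$. ∎

### B. Rearranging a Full Grid

Long swaps implement a Beneš network in the middle of the grid. To extend this to the walls, we need one more tool. Call a vertex set *sortable in time $T$* if every permutation of its robots can be realized in time $T$. The plan may use vertices outside the set.

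**Lemma 5 (Gluing).** *If $A$ and $B$ are sortable in time $T$ and $|A\cap B|\ge|A|/4$, then $A\cup B$ is sortable in time $O(T)$.*

*Proof.* Every permutation is a product of two involutions, since every cycle is a product of two reflections. It therefore suffices to realize a set of disjoint transpositions. Those within $A$ or within $B$ take time $2T$.

The others have the form $(u_i\,v_i)$ with $u_i\in A\setminus B$ and $v_i\in B\setminus A$. Split them into four batches of size at most $|A\cap B|$. For each batch, choose distinct $w_i\in A\cap B$ and use

$$(u_i\,v_i)=(u_i\,w_i)(w_i\,v_i)(u_i\,w_i)$$

for all $i$ simultaneously. A batch takes time $3T$. ∎

A rectangle is *near-square* if its side lengths satisfy $3\le a\le b\le2a$.

**Theorem 6 (Maximum Density, Upper Bound).** *Every instance on a near-square $a\times b$ grid can be solved in time $O(a+\theta\log a)$.*

*Proof.* We may assume the grid is full. First let it be a square of side $2M$, where $M\ge8$ is a power of two. Put $T=M+\theta\log M$. The *core* consists of the cells with $M/4\le i,j<3M/4$.

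*The core is sortable.* Address its vertices by two slot bits and the bits of $i-M/4$ and $j-M/4$. Apply the Beneš network. A layer for a slot bit is handled by Lemma 2. Any other layer exchanges robots across $h$-links, for a power of two $h\le M/4$. It takes four applications of Lemma 4, one per slot. Each $h$ occurs in at most four layers, so the total time is $O(\sum_h(h+\theta))=O(T)$.

*Robots can be fetched into the core.* Let $A$ consist of one fixed slot in every cell of the quadrant $0\le i,j<M/2$. Mark the robots on $A$. For

$$h=1,1,2,4,\dots,M/8$$

in turn, move all marked robots $h$ cells east and then $h$ cells north. To do so, exchange each marked robot with an unmarked robot in the cell it is to enter. This keeps at most one marked robot in each cell.

Before the moves with a given $h\ge2$, the earlier values sum to $h$, so both cell coordinates of every marked robot are at least $h$. They always remain below $3M/4$. Hence every exchange is across an $h$-link, and Lemma 4 applies. The total translation is $(M/4,M/4)$, so the marked robots reach the core in time $O(T)$.

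Now permute the marked robots in the core and reverse the fetching plan. This shows that $A$ is sortable in time $O(T)$. By symmetry, the same holds for all sixteen choices of quadrant and slot. A quarter of each of these sets lies in the core. Starting from the core, sixteen applications of Lemma 5 make the whole square sortable in time $O(T)$.

*General sides.* If $a<16$, use Lemma 2 a bounded number of times. Otherwise, let $s$ be the largest power of two not exceeding $a$. Cover the rectangle by $O(1)$ squares of side $s$, with consecutive offsets at most $s/2$ in each coordinate. In row-major order, each square after the first shares at least half of its vertices with an earlier one. Lemma 5 completes the proof. ∎

## IV. Tight Makespan Bounds at Every Robot Density

### A. Upper Bound

Vacancies allow each round to do more sorting. We use them in a many-lane, top-down variant of the linear merge in [1].

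Given two sets of equal size in a row, robots on the first set can *slide* onto the second in one round, keeping their order. A robot going from $x$ to $g$ is at the median of $x-t$, $g$, and $x+t$ at time $t$. For the next robot, all three numbers are larger by at least one, so no collision occurs. Slides in columns are the same.

**Lemma 7 (Many-Lane Shuffle).** *On a near-square $a\times b$ grid, let $2\le r\le a$ be an integer and put $K=\lfloor a/r\rfloor$. Every instance with $n\le K^2$ robots can be solved in time $O(a+\theta\log_r a)$.*

*Proof.* Let the grid have $b$ columns. Three slides bring any configuration into the lattice $\Lambda=\{0,r,\dots,(K-1)r\}^2$. In the first two, the numbering determines only the target set of each slide.

1. Number the robots row by row. In each row, slide onto the columns given by that row's numbers modulo $b$. Each column now holds at most $\lceil n/b\rceil\le K$ robots.
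2. Renumber column by column. In each column, slide onto the rows $r(z\bmod K)$, where $z$ ranges over that column's numbers. Each of these rows now holds at most $K$ robots.
3. Slide within rows onto $\Lambda$.

Apply these slides to the start configuration, and apply the corresponding slides for the goal in reverse at the end. After filling $\Lambda$ with virtual robots, it remains to permute $\Lambda$. By Theorem 1 and symmetry, it suffices to realize a row shuffle of $\Lambda$.

Give the lattice row at height $y$ the grid rows $y,\dots,y+r-1$. Consider an interval of $u$ lattice points that contains the targets of all its robots. Split it into at most $r$ subintervals of at most $\lceil u/r\rceil$ points, numbered from zero. The robots destined for subinterval $j$ move north by $j$, slide onto the columns of that subinterval, and move back south. Robots occupy distinct columns during both vertical moves, so these are three valid rounds. They take time $O(ur+\theta)$.

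Recurse on all subintervals in parallel. There are $\lceil\log_rK\rceil$ levels, and $u\le 2K/r^i$ at level $i\ge0$. Summing gives the bound. ∎

**Proposition 8 (Upper Bound at Every Density).** *Every instance with $n\ge1$ robots on a near-square $a\times b$ grid can be solved in time*

$$O\!\left(a+\theta\,\frac{\log a}{\log(2ab/n)}\right).$$

*Proof.* If $n\ge a^2/64$, use Theorem 6. Otherwise apply Lemma 7 with $r=\lfloor a/\lceil\sqrt n\rceil\rfloor$, for which $K\ge\lceil\sqrt n\rceil$. Here $r\ge4$ and $r\ge a/(4\sqrt n)$. Thus $2ab/n\le64r^2\le r^5$, which gives the stated bound. ∎

### B. Lower Bounds

**Proposition 9 (Lower Bound from Turning).** *Fix a start configuration on the $m\times m$ grid, $m\ge3$, and choose the goal configuration uniformly. With probability at least $1-e^{-n}$, every solution has makespan greater than $\theta J$, where*

$$J=\left\lfloor\frac{2\ln m-2}{\ln(4e/\rho)}\right\rfloor.$$

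*Proof.* In a window of $\theta$ consecutive steps, no robot moves along both axes. Call a robot *horizontal* if it makes no vertical move in the window, and *vertical* otherwise. The horizontal robots of a row keep their order, as do the vertical robots of a column.

Given the configuration at the beginning of the window, the one at its end is therefore determined by three choices:

- which robots are horizontal;
- which vertices are occupied at the end;
- which of those vertices hold horizontal robots.

This leaves at most $4^n\binom{m^2}{n}\le(4e/\rho)^n$ outcomes. Within $J$ windows, at most $(4e/\rho)^{nJ}\le(m^2/e^2)^n$ configurations can be reached. The total number of configurations is

$$m^2(m^2-1)\cdots(m^2-n+1)\ge\big((m^2)!\big)^{n/m^2}\ge(m^2/e)^n.$$

The ratio is at most $e^{-n}$. ∎

If the set of goal vertices is also fixed and only the labeling is random, there are still $n!\ge(n/e)^n$ goals. The same count then gives $\Omega(\tau\log m)$ at constant density. In particular, this applies to the centered configurations of [1], which the highway algorithm connects with $O(1)$ turns per robot. So a plan with a constant number of turns per robot cannot, in general, be retimed to makespan $O(m+\tau)$.

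We also need the corner argument of [1], in a form that allows any $n\to\infty$.

**Proposition 10 (Lower Bound from Distance).** *As $n\to\infty$, a random instance has minimum makespan at least $2m-o(m)+\tau$ with high probability.*

*Proof.* Fix $0<\alpha\le1/4$, and take two opposite corner squares of side $\lceil\alpha m\rceil$. Reveal the robots one at a time. While at most $\alpha^2m^2/2$ have been revealed, the next robot starts in the first square and ends in the second with conditional probability at least $\alpha^4/4$. With high probability, some robot does so. It needs at least $2m-4\alpha m-2$ moves and one turn. Since $\alpha$ is arbitrary, the claim follows. ∎

Comparing the upper and lower bounds gives our first main result.

**Theorem 11 (Makespan with Turning).** *For all $m\ge3$, $1\le n\le m^2$, and $\tau\ge0$, the worst-case minimum makespan on the $m\times m$ grid is $\Theta(m+\tau\lambda)$. A plan meeting the upper bound is computable in polynomial time. As $n\to\infty$, a random instance has minimum makespan $\Theta(m+\tau\lambda)$ with high probability.*

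*Proof.* Proposition 8 gives $O(m+\theta\lambda)=O(m+\tau\lambda)$. A robot traveling between opposite corners needs $2m-2+\tau$ steps, and some instance needs more than $\tau J$ steps. Since $J+1=\Omega(\lambda)$, the larger of these bounds is $\Omega(m+\tau\lambda)$. For random instances, combine Propositions 9 and 10 in the same way. ∎

## V. Near-Optimally Solving MRPP with Turning

The constant in Theorem 6 is large. To remove it from the leading term, we use that theorem only within small blocks and rely on Lemma 4 for long-distance travel. Throughout this section, $m=2M\ge4$ is even, and

$$\mathcal E=m^{3/4}(\theta\log m)^{1/4}+\theta\log m.$$

Note that $\mathcal E=o(m)$ whenever $\tau=o(m/\log m)$.

### A. Simultaneous Row and Column Shuffles

Color the slots $\mathsf E,\mathsf W$ *black* and the slots $\mathsf N,\mathsf S$ *white*. A *horizontal line* consists of the black vertices in one row of cells. A *vertical line* consists of the white vertices in one column of cells. The lines partition the grid. A *double shuffle* is a permutation that maps every line to itself.

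**Lemma 12 (Double Shuffle).** *On a full grid, every double shuffle can be realized in time $m+O(\mathcal E)$.*

*Proof.* Put

$$k=\left\lfloor\frac12\left(\frac{m}{\theta\log m}\right)^{1/4}\right\rfloor.$$

If $k<2$, then $m=O(\mathcal E)$ and Theorem 6 suffices. Otherwise, set

$$h=2\left\lfloor\frac{m}{8k^3}\right\rfloor,\qquad r=\left\lceil\frac Mh\right\rceil.$$

Since $m\ge16k^4$, we have $h\ge8$, $h=\Theta(m/k^3)$, $kh\le M/8$, and $r=O(k^3)$.

Cut both ranges of cell indices at multiples of $kh$, merging a short final interval with its predecessor. This divides the grid into near-square blocks. By Theorem 6, any permutation within these blocks takes time

$$B=O(kh+\theta\log m).$$

*Step 1: reduction to tracks.* Divide each line into $r$ *segments* of $h$ consecutive cells, the last possibly shorter. Each segment lies in one block. A *track* consists of the vertices of a line that have a given slot and a given cell index modulo $h$. A line is thus a table with $2h$ tracks as rows and $r$ segments as columns, except that the last column may be incomplete.

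Complete the table with dummy entries, fixed by the desired permutation. By Theorem 1, write this permutation as $\gamma\beta\alpha$, where $\alpha,\gamma$ preserve columns and $\beta$ preserves rows. For a dummy $z$, both $\alpha(z)$ and $\beta\alpha(z)=\gamma^{-1}(z)$ lie in the last column. They also lie in the same row, so $\beta$ fixes $\alpha(z)$.

Choose a permutation $\eta$ of whole rows with $\eta\alpha(z)=z$ for every dummy $z$. Replace the three factors by $\eta\alpha$, $\eta\beta\eta^{-1}$, and $\gamma\eta^{-1}$. All three now fix the dummies, which can be discarded. The outer factors act within blocks and take time $2B$ for all lines together. It remains to permute within tracks.

*Step 2: sorting the tracks.* Use odd-even transposition sort on each track, for $r$ layers. Two tracks of a line pass through any given cell, and we start them with opposite parities. Then one layer for the whole line uses each pair of cells at distance $h$ at most once.

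Index the lines of each orientation by $j=0,\dots,M-1$, and call line $j$ *inner* if $h/2\le j<M-h/2$. On an inner line, the pairs of cells just described are $h$-links. One application of Lemma 4 therefore advances every inner line, of both orientations, by one layer. Different lines need not be at the same layer.

*Step 3: sharing the positions next to the walls.* For $0\le g<k$, let *group $g$* consist of the lines with

$$gh/2\le\min(j,M-1-j)<(g+1)h/2.$$

Only group $0$ is not inner. Let $\sigma_g$ exchange the contents of groups $0$ and $g$ by translation. That is, for $0\le j<h/2$ and both orientations, it exchanges line $j$ with line $j+gh/2$, and line $M-1-j$ with line $M-1-j-gh/2$. In particular, $\sigma_0$ is the identity. Each $\sigma_g$ maps tracks to tracks and acts within blocks.

Run $k$ epochs. In epoch $g$, apply $\sigma_g$, perform $\lceil r/(k-1)\rceil$ applications of Lemma 4, and apply $\sigma_g$ again. During this epoch, the contents of every line outside group $g$ lie on an inner line and advance through their remaining layers. Each line misses at most one epoch, so all $r$ layers are completed.

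There are at most $r+r/(k-1)+k$ applications of Lemma 4. Using $2hr\le m+2h$, the total time is at most

$$\Big(r+\frac{r}{k-1}+k\Big)\big(2h+O(\theta)\big)+(2k+2)B
\le m+O\!\left(\frac mk+\theta k^3+\theta k\log m\right).$$

By the choice of $k$, this is $m+O(\mathcal E)$. ∎

**Theorem 13 (Arbitrary Instances).** *For even $m$, every instance on the $m\times m$ grid can be solved in polynomial time with makespan $3m+O(\mathcal E)$.*

*Proof.* Fill the grid with virtual robots. Apply Theorem 1 to the table whose four rows are the slots and whose columns are the cells. Up to permutations within cells, which take time $O(\theta)$, it suffices to permute the $M\times M$ table of each slot separately.

Factor the two black permutations as row, column, row, and the two white permutations as column, row, column. The four first factors form a double shuffle, as do the four last factors. The middle factors form a double shuffle if we exchange black and white slots within each cell before and after it. Apply Lemma 12 three times. ∎

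### B. Two Shuffles for Random Instances

For random instances, one of the three shuffles can be saved. Assume $m$ is large and put $q=\lfloor m^{1/4}/4\rfloor$. Divide the cell indices into $q$ intervals as evenly as possible. This gives $q$ horizontal strips, $q$ vertical strips, and $q^2$ near-square blocks, which replace the blocks used above. The strip widths $w_1,\dots,w_q$, measured in vertices, are even and lie between $m/(2q)$ and $2m/q$.

Consider a robot going from block $(a_1,a_2)$ to block $(a_3,a_4)$. It can travel *horizontally first*, via block $(a_3,a_2)$, or *vertically first*, via block $(a_1,a_4)$. On a full grid, the intermediate blocks must be filled exactly. The choice between the two routes gives enough freedom to achieve this.

**Lemma 14 (Exact Splitting).** *For a uniformly random permutation of the grid, with probability at least $1-2me^{-q}$, the robots can be split in polynomial time into horizontal-first and vertical-first types with the following property. At the start, at the intermediate stage, and at the goal, each type fills exactly half of every block.*

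*Proof.* For $\mathbf a=(a_1,a_2,a_3,a_4)$, let $Z(\mathbf a)$ count the robots going from block $(a_1,a_2)$ to block $(a_3,a_4)$. Read coordinate indices cyclically. For a four-dimensional array $X$, let $X^{(i)}(a,b)$ be the sum of its entries with $a_i=a$ and $a_{i+1}=b$.

We have $Z^{(1)}(a,b)=Z^{(3)}(a,b)=w_aw_b$. The entries of $Z^{(2)}$ and $Z^{(4)}$ are hypergeometric with mean $w_aw_b$. Each $Z(\mathbf a)$ is hypergeometric with mean at least $m^2/(16q^4)\ge16m$.

For a hypergeometric variable with sample size $\nu$, Hoeffding's inequality [16] bounds the probability of a deviation greater than $m$ by $2\exp(-2m^2/\nu)$. Here $\nu\le2m^2/q$, and there are $q^4+2q^2\le m$ variables. So, with the stated probability,

$$Z(\mathbf a)\ge15m,\qquad |Z^{(i)}(a,b)-w_aw_b|\le m \tag{1}$$

for all indices. Assume this holds.

We seek an integer array $0\le X\le Z$ that counts the horizontal-first robots. The required conditions are $X^{(i)}=T_i$, where

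$$T_1(a,b)=T_2(a,b)=T_3(a,b)=\frac{w_aw_b}{2},\qquad T_4(a,b)=Z^{(4)}(a,b)-\frac{w_aw_b}{2}.$$

Every $T_i$ is an integer matrix whose row $a$ and column $a$ both sum to $mw_a/2$.

Start from $X_0=\lfloor Z/2\rfloor$, and define the errors

$$D_i=T_i-X_0^{(i)},\qquad d_i(a)=\frac{mw_a}{2}-\sum_{\mathbf a:\,a_i=a}X_0(\mathbf a),\qquad \bar d=\frac{m^2}{2}-\sum_{\mathbf a}X_0(\mathbf a).$$

The row sums of $D_i$ are $d_i$, its column sums are $d_{i+1}$, and its total is $\bar d$. The entries of $Z$ with $a_i=a$ sum to exactly $mw_a$. Together with (1), this gives

$$|D_i|\le\frac{m+q^2}{2},\qquad |d_i|\le\frac{q^3}{2},\qquad |\bar d|\le\frac{q^4}{2}.$$

Let $\delta_j$ be $1$ if $a_j=1$ and $0$ otherwise. Define the integer array

$$Y(\mathbf a)=\sum_{i=1}^4D_i(a_i,a_{i+1})\,\delta_{i+2}\delta_{i+3}-\sum_{i=1}^4d_i(a_i)\prod_{j\ne i}\delta_j+\bar d\,\delta_1\delta_2\delta_3\delta_4.$$

When summed over $a_3$ and $a_4$, its three parts give, respectively,

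$$\begin{aligned}
&D_1(a_1,a_2)+d_2(a_2)\delta_1+\bar d\,\delta_1\delta_2+d_1(a_1)\delta_2,\\
&-d_1(a_1)\delta_2-d_2(a_2)\delta_1-2\bar d\,\delta_1\delta_2,\\
&\bar d\,\delta_1\delta_2.
\end{aligned}$$

Hence $Y^{(1)}=D_1$, and cyclic symmetry gives $Y^{(i)}=D_i$ for every $i$. So $X=X_0+Y$ has the required sums. Finally,

$$|Y|\le2m+2q^2+2q^3+q^4/2\le3m,$$

and (1) implies $0\le X\le Z$. ∎

**Theorem 15 (Random Instances).** *For even $m$ and any $n\le m^2$, a randomized polynomial-time algorithm solves a random instance with makespan $2m+O(\mathcal E)$, with high probability as $m\to\infty$.*

*Proof.* Add virtual robots by matching the unused starts to the unused goals uniformly at random. This is the algorithm's only random choice, and it yields a uniform permutation of the grid. Apply Lemma 14. By Theorem 6, any permutation within blocks takes time $O(m/q+\theta\log m)=O(\mathcal E)$.

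Call a permutation a *strip shuffle* if it preserves the set of black vertices in each horizontal strip and the set of white vertices in each vertical strip. The black vertices of a horizontal strip form a table whose rows are lines and whose columns are indexed by $x$. Each column lies within a block. The white vertices of a vertical strip form a similar table. Theorem 1 therefore factors a strip shuffle into a permutation within blocks, a double shuffle, and another permutation within blocks. By Lemma 12, it takes time $m+O(\mathcal E)$.

The plan has five stages.

1. Within each block, put the horizontal-first robots on black vertices and the others on white vertices.
2. Use a strip shuffle to bring every robot to its intermediate block.
3. Exchange black and white slots in every cell.
4. Use a second strip shuffle to bring every robot to its goal block.
5. Within each block, move the robots to their goals.

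The exact counts of Lemma 14 make each stage a permutation of the stated kind. The total time is $2m+O(\mathcal E)$. ∎

### C. The Turning Threshold

Theorem 15 covers $\tau=o(m/\log m)$. At vanishing density, we can allow slower turns by giving groups of robots private lanes.

**Proposition 16 (Low Density).** *Every instance on the $m\times m$ grid can be solved with makespan $2m+O(m\rho^{1/8}+\theta\lambda)$.*

*Proof.* Put $w=\lceil\sqrt n\rceil$ and $p=\lfloor(m/w)^{1/4}\rfloor$, so that $p=\Theta(\rho^{-1/8})$. If $p=1$, use Proposition 8. Otherwise, divide each side as evenly as possible into $p$ intervals. Each resulting strip has width at least $p^3w$.

Group the robots into classes by start block and goal block. At most $p^3$ classes start in any horizontal strip, so each can be given $w$ consecutive private rows of that strip. Likewise, give each class $w$ consecutive private columns in the vertical strip of its goal.

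Within its start block, gather each class into a $w\times w$ square in its private rows. In one round, translate all these squares horizontally to their private columns. In a second round, translate them vertically into their goal blocks. Different classes use different rows in the first round and different columns in the second, so there are no collisions. The two rounds take time at most $2m+2\tau$. Finish within the goal blocks.

A block has at least $p^6n$ vertices and holds at most $n$ robots. Also $\log p=\Omega(\log(2/\rho))$. By Proposition 8, the work within blocks takes time $O(m/p+\theta\lambda)$. ∎

Algorithm RTW computes the plans of Theorem 13, Proposition 16, and, when (1) holds, Theorem 15. It returns the shortest.

**Theorem 17 (Turning Threshold and Optimality of RTW).** *Let $m\to\infty$ through even values, with $n\le m^2$ and $\tau$ depending on $m$.*

1. *If $\tau=o(m/\lambda)$, RTW solves every instance with makespan at most $3m+o(m)$.*
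2. *If $\tau=o(m/\lambda)$ and $n\to\infty$, then with high probability RTW solves a random instance with makespan $2m+o(m)$. This is within a factor $1+o(1)$ of the minimum, even for robots that turn instantly.*
3. *If $\tau=\omega(m/\lambda)$ and $n\to\infty$, a random instance has minimum makespan $\omega(m)$ with high probability.*

*Proof.* For the first two claims, put $\varepsilon=\theta\lambda/m$, which tends to zero.

If $\log(2/\rho)\le\varepsilon^{-1/2}$, then $\theta\log m\le\sqrt\varepsilon\,m$, so $\mathcal E=O(\varepsilon^{1/8}m)$. Theorems 13 and 15 give the two upper bounds. Otherwise $\rho<2^{1-\varepsilon^{-1/2}}$, and Proposition 16 gives $2m+o(m)$ for every instance.

Proposition 10, applied with turning time zero, gives the matching lower bound in the second claim. The third claim follows from Theorem 11. ∎

## VI. Conclusion and Discussion

We have determined, up to constant factors, how the worst-case and typical makespan on square grids depend on turning time and robot density. At any constant density, including full occupancy, the threshold is $\tau\approx m/\log m$. Below it, random instances on grids of even side take asymptotically only the time needed to cross the grid. Several questions remain.

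**Other shapes.** The upper bound of Proposition 8 holds on near-square rectangles, but our leading constants are proved only for even squares. The weave divides the traffic equally between the two axes. An elongated full grid appears to need a primitive that favors its long axis. We also do not treat the regularly spaced obstacles of [1].

**Remaining constants.** For $\tau=\Omega(m/\lambda)$, we determine only the order of the makespan. Below the threshold, at constant density, the leading constant for worst-case instances lies between $2$ and $3$, and we do not know its value.

**Practical use.** The lower-order terms carry large constants, mainly from Lemma 5, and we have not evaluated RTW in simulation. Lemma 4 does not depend on that gluing step and may be useful on its own in planners for very dense fleets. Acceleration limits would need further work, since robots near the walls stop abruptly during a weave.
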